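# A short proof that locally optimal liquidation schemes are globally optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Ye, Xue, Gao and Cao (2018), a regulator chooses the proportions in which banks pay one another so as to maximize the total payment. Assuming that every bank pays something under every scheme, those authors showed that a local maximum is global, provided that no bank lies on the boundary of default. We give a short proof under the same assumption and remove the proviso. The proof rests on one identity and uses no default sets, matrix inverses or derivative formulas. We also examine the claim that their randomized algorithm converges to the optimum with probability one. A three-bank example shows that it fails with their row-by-row test of random directions and a line search that stops just short of the boundary. It holds once the row conditions are replaced by their payment-weighted sum, if the sampling law has full support and the line search secures a fixed fraction of the best gain.

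*Keywords:* Financial network; Risk contagion; Liquidation scheme; Hidden convexity; Policy iteration

## 1. Introduction

When a bank cannot meet its obligations, the division of its assets among creditors affects how far the losses spread. Eisenberg and Noe (2001) described the resulting payments under the pro rata rule. Ye, Xue, Gao, and Cao (2018) made the proportions a decision variable, called a policy, and asked for the policy with the largest total payment. This objective has kinks at boundary points, where some bank has exactly enough to pay its debts.

Their analysis follows the direct-comparison approach of Cao (2007) and assumes that every bank pays something under every policy. Its central result is that a local maximum which is not a boundary point is a global maximum (their Lemma 2). They deduce that their algorithm can stop only at an optimum (their Lemma 3), and they state that a randomized version converges to the optimal value almost surely (their Lemma 5). The proof of the central result partitions the banks, inverts a block of the liquidation matrix, and derives a performance difference formula. It then determines the signs of the terms caused by a change of partition, computes directional derivatives, and modifies a single row of the policy.

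Two other lines of work are close to ours. In network clearing, Bertschinger, Hoefer, and Schmand (2019) and Calafiore, Fracastoro, and Proskurnikov (2021) take bilateral payments as variables, each capped by its nominal liability, and obtain circulation problems and linear programs. In Markov decision problems, a classical device is to mix occupation measures instead of policies (Puterman, 1994). Zhang, Koppel, Bedi, Szepesvári, and Wang (2020, Theorem 4.2) and Fatkhullin, He, and Hu (2024, Proposition 1) use such hidden convexity to show that stationary points are globally optimal. Their results require a differentiable change of variables, which the map from policies to payments need not be at a boundary point.

We borrow the idea of mixing payments and combine it with strict feasibility, as in Slater's condition. A slightly reduced optimal payment vector leaves every bank with spare cash, and this cash absorbs the second-order error made along a straight line of policies. Under the assumption of Ye et al., this proves their central result in a few lines, boundary points included (Theorem 1).

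We also recover their stopping criterion (Corollary 1). We do not prove their Lemma 5 in its published form, because it fails for a natural implementation of their line search (Example 1). We prove it with a different test for the random direction and with explicit conditions on the sampling and the line search (Theorem 2).

Section 2 sets up the problem. Section 3 contains the proofs, Section 4 the counterexample, and Section 5 some closing remarks.

## 2. Problem formulation

### 2.1. A brief review

There are $n$ banks. Bank $i$ has outside assets $\alpha_i\ge0$ and total liabilities $l_i>0$, of which $b_i\in[0,l_i]$ is owed outside the network. Assets, liabilities and payments are row vectors, $e$ is the column vector of ones, and vector inequalities are componentwise. A *policy* is a matrix $P=(p_{i,j})$ with

$$p_{i,j}\ge0,\qquad p_{i,i}=0,\qquad \sum_j p_{i,j}=1-b_i/l_i .$$

Its $i$th row is denoted by $P_i$. The set $\mathcal P$ of policies is compact and convex, and its constraints act on each row separately.

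The *slack* of a payment vector $z$ under $P$ is

$$s(P,z):=\alpha+zP-z .$$

We call $z$ *affordable* under $P$ if $0\le z\le l$ and $s(P,z)\ge0$. The performance of $P$ is given by the linear program of Eisenberg and Noe (2001):

$$\eta(P):=\max\{ze:\ z\text{ is affordable under }P\}. \tag{1}$$

The maximizer $x$ is unique, since the componentwise maximum of two affordable vectors is affordable. The vector $\min[l,\alpha+xP]$ is affordable and dominates $x$, so

$$x=\min[l,\alpha+xP]. \tag{2}$$

Thus $x$ is the *clearing vector* of $P$. Bank $i$ *defaults* if $x_i<l_i$. It is a *boundary bank* if $x_i=l_i$ and its slack is zero. A policy with a boundary bank is a *boundary point*.

### 2.2. The optimization problem

We wish to maximize $\eta$ over $\mathcal P$. The pairs $(P,z)$ with $z$ affordable under $P$ form a compact set, so the maximum $\eta_{\max}$ is attained. Fix an optimal policy $P^*$ with clearing vector $x^*$. As in Ye et al. (2018), a policy is a *local maximum* if its one-sided directional derivative toward every other policy is non-positive. We keep their standing assumption throughout.

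**Assumption 1.** Under every policy, the clearing vector satisfies $x>0$.

For $n\le2$ there is only one policy and nothing to prove, so let $n\ge3$. For each $j$ there is then a policy under which nobody pays bank $j$, and for that policy $x_j\le\alpha_j$. Hence Assumption 1 gives $\alpha>0$. By (2), every clearing vector satisfies

$$x\ge\kappa l,\qquad\text{where }\ \kappa:=\min_j\,\min\{1,\alpha_j/l_j\}\in(0,1]. \tag{3}$$

## 3. Optimal liquidation scheme

### 3.1. Directions of ascent

**Theorem 1.** *Under Assumption 1, let $P$ be a policy with $\eta(P)<\eta_{\max}$. Then there are a policy $P'$ and a constant $c>0$ such that*

$$\eta\big(P+\delta(P'-P)\big)\ge\eta(P)+c\,\delta$$

*for all sufficiently small $\delta>0$. Consequently every local maximum, whether or not it is a boundary point, is a global maximum.*

**Proof.** Let $x$ be the clearing vector of $P$. Choose $\lambda\in(0,1)$ with $\lambda\eta_{\max}>\eta(P)$ and put $y:=\lambda x^*$. Then

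$$s(P^*,y)=\lambda s(P^*,x^*)+(1-\lambda)\alpha\ge(1-\lambda)\alpha>0. \tag{4}$$

Define $P'$ by

$$P'_i:=P_i+\frac{\kappa y_i}{x_i}\,(P^*_i-P_i). \tag{5}$$

By (3), $0\le\kappa y_i/x_i\le1$, so $P'$ is a policy. The direction $Q:=P'-P$ satisfies $xQ=\kappa y(P^*-P)$. For $0\le\delta\le1$, the vector $z_\delta:=x+\kappa\delta(y-x)$ lies between $0$ and $l$, and

$$
\begin{aligned}
s(P+\delta Q,z_\delta)&=(1-\kappa\delta)\,s(P,x)+\kappa\delta\, s(P,y)+\delta z_\delta Q\\
&=(1-\kappa\delta)\,s(P,x)+\kappa\delta\big[s(P^*,y)+\delta(y-x)Q\big].
\end{aligned}\tag{6}
$$

The first term is nonnegative, and by (4) the bracket is positive for small $\delta$. So $z_\delta$ is affordable under $P+\delta Q$, and (1) gives

$$\eta(P+\delta Q)\ge z_\delta e=\eta(P)+\kappa\delta\big(\lambda\eta_{\max}-\eta(P)\big).\qquad\square$$

This completes the proof of the central result. The rest of the paper concerns the algorithm.

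### 3.2. The optimization algorithm

We first recall the weights used by Ye et al. (2018). Given $P$ with clearing vector $x$, let $D$ consist of the defaulting banks and any chosen boundary banks, and let $N$ be its complement. Then $s(P,x)=0$ on $D$ and $x=l$ on $N$. Let $P_D$ be the principal submatrix of $P$ on $D$. Since $x_D>0$ and $x_DP_D\le x_D-\alpha_D<x_D$, its spectral radius is less than one. Define column vectors $w$ and $\rho$ by

$$w_D:=\sum_{k\ge0}P_D^k\,e,\qquad w_N:=0,\qquad \rho:=e+Pw .$$

Then $w\ge0$ is supported on $D$, and $\rho-w\ge0$ is supported on $N$. For a policy $T$, the *score* of row $i$ is

$$(T_i-P_i)w=\sum_{j\in D}(t_{i,j}-p_{i,j})\rho_j .$$

**Algorithm 1.** Fix $\theta\in[0,1)$ and take the pro rata policy as $P_0$. At iteration $k$, write $P=P_k$.

1. Compute $x$, $D$ and $w$. Find a greedy policy, that is, one maximizing the score of every row. If all these maxima are zero, stop.
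2. With probability $1-\theta$, let $T$ be the greedy policy. Otherwise draw $T$ at random from the policies that pass a prescribed test.
3. Choose $\delta\in[0,1]$ by a line search for $\eta$, and set $P_{k+1}:=P+\delta(T-P)$.

The case $\theta=0$ is the deterministic algorithm of Ye et al. Their Modified Algorithm has $\theta>0$ and uses the *row test*

$$(T_i-P_i)w>0\quad\text{for every }i. \tag{7}$$

We shall use instead the *total test*

$$x(T-P)w>0, \tag{8}$$

whose left side is their expression for the directional derivative toward $T$.

### 3.3. Some implementation issues

Ye et al. do not specify the sampling law, and they describe the line search informally: it should make $\eta$ as large as possible while avoiding boundary points. For the convergence theorem we make these choices precise. We write $\eta_k:=\eta(P_k)$, keep the sequence constant after a stop, and take all selections to be measurable.

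**(S)** Given the past, the random policy has law $\mu$ conditioned on (8). Here $\mu$ is a fixed probability measure that gives positive mass to every nonempty relatively open subset of $\mathcal P$, for example the uniform one.

**(L)** For a fixed $\sigma\in(0,1]$, the line search achieves

$$\eta_{k+1}-\eta_k\ge\sigma\sup_{0\le\delta\le1}\big[\eta(P_k+\delta(T-P_k))-\eta_k\big].$$

The conditioning in (S) is legitimate. If Step 1 does not stop, the greedy policy passes (8) because $x>0$, so (8) defines a nonempty relatively open set. Condition (L) permits boundary points to be either visited or avoided.

### 3.4. Properties of the algorithm

The first lemma condenses the performance difference formula and the sign lemma of Ye et al. into a weak duality argument.

**Lemma 1.** *Under Assumption 1, if $z$ is affordable under a policy $T$, then*

$$ze-\eta(P)=z(T-P)w-(l-z)(\rho-w)-s(T,z)w\le z(T-P)w. \tag{9}$$

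**Proof.** Substituting $e=\rho-Pw$ gives

$$ze=z(T-P)w+z(\rho-w)+\alpha w-s(T,z)w .$$

For $(T,z)=(P,x)$ this reads $\eta(P)=l(\rho-w)+\alpha w$. Subtraction gives the equality in (9), and both subtracted terms there are nonnegative. $\square$

**Corollary 1.** *Under Assumption 1, if Algorithm 1 stops at $P$, then $P$ is a global maximum, and hence also a local one.*

**Proof.** At a stop, $(P^*-P)w\le0$. Apply (9) with $(T,z)=(P^*,x^*)$. $\square$

Next we observe that the construction in Theorem 1 tolerates errors, uniformly in $P$. Let $\|\cdot\|$ denote the largest absolute entry of a matrix.

**Lemma 2.** *Under Assumption 1, fix $\lambda\in(0,1)$. There is an $\epsilon\in(0,1]$ with the following property. For any policy $P$, define $P'$ and $z_\delta$ as in the proof of Theorem 1. If $T\in\mathcal P$, $\|T-P'\|\le\epsilon$ and $0\le\delta\le\epsilon$, then $z_\delta$ is affordable under $P+\delta(T-P)$.*

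**Proof.** Relations (4)–(6) hold for every $P$. Replacing $P'$ by $T$ adds $\delta z_\delta(T-P')$ to the slack in (6), which is therefore at least

$$\delta\big[\kappa(1-\lambda)\alpha+\kappa\delta(y-x)Q+z_\delta(T-P')\big].$$

Since $\|Q\|\le1$, each component of each of the last two terms is at most $\epsilon\sum_i l_i$ in absolute value. It suffices to choose $\epsilon$ with $2\epsilon\sum_i l_i\le\kappa(1-\lambda)\min_j\alpha_j$. $\square$

Convergence now follows by the usual reasoning for random search (cf. Solis & Wets, 1981).

**Theorem 2.** *Under Assumption 1, run Algorithm 1 with $\theta>0$, the total test (8), and conditions (S) and (L). Then $\eta_k\to\eta_{\max}$ with probability one.*

**Proof.** Fix $\beta<\eta_{\max}$ and choose $\lambda\in(0,1)$ with $g:=\lambda\eta_{\max}-\beta>0$. Take $\epsilon$ from Lemma 2. Cover $\mathcal P$ by finitely many balls of radius $\epsilon/2$ centered in $\mathcal P$. Every ball of radius $\epsilon$ centered in $\mathcal P$ contains one of them, so its $\mu$-measure is at least a fixed $m>0$.

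Suppose that $\eta_k\le\beta$, and write $P=P_k$. By Corollary 1 the algorithm does not stop. For a policy $T$ with $\|T-P'\|\le\epsilon$ and for $0<\delta\le\epsilon$, Lemmas 1 and 2 give

$$\kappa\delta g\le z_\delta e-\eta(P)\le\delta z_\delta(T-P)w .$$

Dividing by $\delta$ and letting $\delta\downarrow0$ shows that $T$ passes (8). Hence such a $T$ is chosen with conditional probability at least $\theta m$. When this happens, (L) and Lemma 2 with $\delta=\epsilon$ give $\eta_{k+1}-\eta_k\ge\sigma\kappa\epsilon g$.

All increments are nonnegative and their sum is at most $\eta_{\max}$. Taking expectations,

$$\theta m\,\sigma\kappa\epsilon g\sum_{k\ge0}\Pr(\eta_k\le\beta)\le\eta_{\max}.$$

Thus $\Pr(\eta_k\le\beta)\to0$, and by monotonicity $\lim_k\eta_k>\beta$ almost surely. Let $\beta$ increase to $\eta_{\max}$ along a sequence. $\square$

## 4. An example

We show that Theorem 2 fails if the row test (7) is used in place of (8). The line search below maximizes $\eta$ on the segment and, if the maximizer is a boundary point, shortens the step slightly. We make no claim about line searches that deliberately overshoot the boundary.

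**Example 1.** Let $\alpha=(1,1,1)$, $l=(30,16,10)$ and $b=(0,0,5)$. Assumption 1 holds by (2). The policies are

$$P(a,q,r)=\begin{pmatrix}0&1-a&a\\1-r&0&r\\q&\tfrac12-q&0\end{pmatrix},\qquad a,r\in[0,1],\quad q\in[0,\tfrac12].$$

Take the interbank liability matrix to be $\operatorname{diag}(l)\,P(0.2,0.3,0.1)$, so that the algorithm starts at $(a,q,r)=(0.2,0.3,0.1)$.

*The optimum.* The three slacks sum to $3-x_3/2$, so $x_3\le6$. Also $x_2\le16$, and hence $x_1\le17+6q$. Therefore banks 1 and 3 always default, and

$$\eta\le39+6q. \tag{10}$$

The vector $(20,16,6)$ is affordable under $P(\tfrac14,\tfrac12,0)$, so $\eta_{\max}=42$.

*The boundary.* Put $u:=a+r-ar$ and $H:=a(1+6q)+16u-5$. Eliminating $x_1$ from the zero-slack equations of banks 1 and 3 gives $(1-aq)x_3=1+a+ux_2$, or equivalently

$$H=u(16-x_2)-(1-aq)(6-x_3).$$

The slack of bank 2 is $3-x_3/2$, so by (2) either $x_2=16$ or $x_3=6$. The latter forces $u>0$. It follows that bank 2 defaults exactly when $H>0$, and is a boundary bank exactly when $H=0$. For $H\le0$, solving the same two equations with $x_2=16$ gives

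$$\eta=f(a,q,r):=16+\frac{(1+a)(17-16r)+(1+q)(1+16r)}{1-aq}.$$

The function $f$ is strictly increasing in $a$ and $q$. It is increasing in $r$ whenever $a<q$.

*A set that traps the iterates.* Let

$$K:=\{(a,q,r):\ a\le0.2,\ q\le0.3,\ r\le0.1,\ H\ge0\}.$$

The function $H$ is nondecreasing in each variable and strictly increasing in $a$. It equals $0.04$ at the starting point. It is negative at $(0.19,0.3,0.1)$, $(0.2,0.25,0.1)$ and $(0.2,0.3,0.09)$. Hence $0<r<a<q$ throughout $K$.

Suppose that the current policy lies in $K$ and has $H>0$. Then all banks default, and $w=e+Pw$ yields

$$w_1-w_3=\frac{2-a}{u},\qquad w_2-w_3=\frac{2-r}{u}.$$

So $w_2>w_1>w_3$. For a change $(\Delta a,\Delta q,\Delta r)$ of policy, the three row scores are

$$(w_3-w_2)\Delta a,\qquad (w_3-w_1)\Delta r,\qquad (w_1-w_2)\Delta q .$$

The row test therefore accepts exactly the policies that strictly decrease all three parameters. Such policies exist, and the greedy policy $P(0,0,0)$ is one of them. All slacks vanish on $K$, so the equality in (9) shows that every positive step toward an accepted policy improves $\eta$ as long as it stays in $K$.

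If the search segment leaves $K$, its last point $B$ in $K$ has $H=0$. Every later point has $H<0$ and three smaller parameters than $B$. Lowering first $r$, which is done where $a<q$, and then $a$ and $q$, shows that $f$ is smaller there than at $B$. Thus the maximizer on the segment lies in $K$. After the step is shortened if necessary, the new policy again lies in $K$ and has $H>0$. Since $\eta$ is continuous along the segment, the shortening can be small enough for (L) to hold with any prescribed $\sigma<1$.

By induction and (10),

$$\eta_k\le40.8<42=\eta_{\max}\qquad\text{for all }k,$$

on every sample path and for every sampling law that respects (7). $\square$

The argument of Ye et al. for their Lemma 5 supposes that random sampling eventually finds a direction leading above the limiting performance. In this example the row test excludes every such direction. Exceeding $40.8$ requires an increase in $q$, which gives the third row a negative score.

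## 5. Conclusion

When every bank pays something under every liquidation scheme, each non-optimal scheme has a straight direction of strict ascent. Identity (6) exhibits this direction, so local maxima are global even at the boundary of default. The same identity gives almost sure convergence of the randomized algorithm with the total test, under conditions (S) and (L). Requiring every row to improve separately can trap the algorithm below the optimum.

## References

Bertschinger, N., Hoefer, M., & Schmand, D. (2019). Strategic payments in financial networks. arXiv:1908.01714.

Calafiore, G., Fracastoro, G., & Proskurnikov, A. V. (2021). Optimal clearing payments in a financial contagion model. arXiv:2103.10872.

Cao, X. R. (2007). *Stochastic learning and optimization: A sensitivity-based approach*. New York: Springer.

Eisenberg, L., & Noe, T. H. (2001). Systemic risk in financial systems. *Management Science*, *47*(2), 236–249.

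Fatkhullin, I., He, N., & Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.

Puterman, M. L. (1994). *Markov decision processes: Discrete stochastic dynamic programming*. New York: Wiley.

Solis, F. J., & Wets, R. J.-B. (1981). Minimization by random search techniques. *Mathematics of Operations Research*, *6*(1), 19–30.

Ye, X.-S., Xue, R.-B., Gao, J., & Cao, X.-R. (2018). Optimization in curbing risk contagion among financial institutes. *Automatica*, *94*, 214–220.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., & Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. arXiv:2007.02151.
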